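\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\title{An $\Omega(\eps^{-2})$-Pass Lower Bound for Query-Efficient\\
Matroid Intersection under Changing Scan Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matroid intersection algorithms that scan the $n$ elements repeatedly and store few of them. The auction algorithms of Huang--Kobayashi~['26] and Terao~['26] are of this kind. They find a $(1-\eps)$-approximate solution in $O(\eps^{-2})$ passes without weights and in $O(\eps^{-1}\log r+\eps^{-2})$ passes with weights, where $r$ is the largest size of a common independent set.

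We prove that the quadratic dependence on $1/\eps$ is necessary when the order of the elements may change between passes. For every fixed $\eps$, a randomized algorithm that stores $r^{O(1)}n^{o(1)}$ elements and makes polynomially many rank queries, all on elements that it currently holds, needs at least $1/(2\pi\eps^2)-1$ passes. This is tight up to a constant factor for unit weights. When all passes use the same order, we prove an $\Omega(1/\eps)$ lower bound in the same model. Both bounds hold for unweighted laminar matroids. The best previous bound for general algorithms was $\Omega(\log(1/\eps))$, for semi-streaming bipartite matching. We also show that Terao's algorithm itself needs both terms of its round bound.
\end{abstract}

\section{Introduction}

An instance of matroid intersection consists of matroids $\M_1$ and $\M_2$ on a set $E$ of $n$ elements. We seek a set that is independent in both and has maximum size, or maximum weight if the elements are weighted. We write $r$ for the maximum size.

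Terao~\cite{Ter26} recently gave a deterministic $(1-\eps)$-approximation algorithm for the weighted problem with $O(n\eps^{-2}\log^2 n)$ independence queries. It is an auction with $O(\eps^{-1}\log r+\eps^{-2})$ rounds, and its dependence on $\eps$ comes entirely from the number of rounds. A round can be carried out in two passes over $E$: one maintains a base of maximum utility by exchanges, and the other places the bids. The algorithm holds $O(r)$ elements, queries only those elements and the one being scanned, and does not care in which order a pass presents $E$. We ask how many passes any algorithm with these features must make.

\subsection{Previous Work}

\subparagraph*{Upper Bounds.}
Assadi--Liu--Tarjan~\cite{ALT21} gave an auction algorithm for bipartite matching with $O(\eps^{-2})$ passes. Huang--Kobayashi~\cite{HK26} extended it to unweighted matroid intersection in $O(r)$ space, and Terao's algorithm adds weights to theirs. In Terao's analysis, the term $\eps^{-1}\log r$ comes from the ratio of the initial potential to the optimum. For unit weights this ratio is at most $2$, so $O(\eps^{-2})$ rounds suffice. The randomized algorithm of Quanrud~\cite{Qua24} can be run in $O(\eps^{-1}\log n)$ passes and $O(\eps^{-1}r\log^2 n)$ space; see~\cite[Table~2]{HK26}.

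\subparagraph*{Lower Bounds.}
To our knowledge, the earlier pass lower bounds for this problem all come from bipartite matching. Assadi--Jiang--Xiang~\cite{AJX26} showed that one semi-streaming pass cannot beat the ratio $1/2$. Assadi--Sundaresan~\cite{AS23} proved a conditional $\Omega(\log(1/\eps))$-pass bound, and Liu--Naidu--Nguyen--Sundaresan~\cite{LNNS26} proved an unconditional one. These results count bits of memory and need no bound on queries, so their model differs from ours. An $\Omega(1/\eps)$-pass bound for query-bounded algorithms is known for submodular maximization~\cite{Sub26}, where the hardness comes from the objective function.

\subparagraph*{Lower Bounds for Particular Methods.}
Khalil--Konrad~\cite{KK20} showed that deterministic algorithms that only compute maximal matchings of induced subgraphs need $\Omega(1/\eps)$ rounds. Konrad--Naidu--Walton--Wang~\cite{KNWW26} found instances on which the algorithm of~\cite{ALT21} takes $\Omega(\eps^{-2})$ rounds.

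\subsection{Our Results}

In our model, an algorithm may query only the elements that it currently holds, and it must hold the elements that it outputs. Its other memory and its running time are unlimited. We say that the orders are \emph{changing} if each pass may have its own order. A $(1-\eps)$-approximation algorithm may be randomized and must succeed with probability at least $1/2$. Section~\ref{sec:notation} gives the full definition. Theorems~\ref{thm:main}--\ref{thm:fixed} hold already for unit weights and two laminar matroids.

\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer and let $0<\eps<k^k\eu^{-k}/k!$. There is $\gamma>0$ such that, under changing orders, no $k$-pass $(1-\eps)$-approximation algorithm stores $r^{O(1)}n^{\gamma}$ elements and makes $n^{O(1)}$ rank queries.

In particular, for every fixed $\eps>0$, an algorithm that stores $r^{O(1)}n^{o(1)}$ elements and makes $n^{O(1)}$ rank queries needs at least $\frac{1}{2\pi\eps^2}-1$ passes for a $(1-\eps)$-approximation under changing orders.
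\end{theorem}

Thus the pass complexity of the unweighted problem in this model is $\Theta(\eps^{-2})$, and the auction attains it. Randomization, rank queries, and any polynomial in $r$ in place of $O(r)$ stored elements together save only a constant factor.

The instances behind Theorem~\ref{thm:main} have rank exponential in $\eps^{-2}$. For smaller ranks we obtain the following bound, which can be compared directly with the round count of~\cite{Ter26}.

\begin{theorem}\label{thm:rank}
Fix an integer $\alpha\ge1$. Let $R$ be a sufficiently large integer and let $R^{-1/28}\le\eps\le1/8$. Under changing orders, a $(1-\eps)$-approximation algorithm for instances with $r\le R$ that stores at most $R^\alpha$ elements and makes at most $n^\alpha$ rank queries needs
\[
\Omega\left(\min\left\{\frac1{\eps^2},\ \frac1\eps\sqrt{\frac{\log R}{\log(1/\eps)}}\right\}\right)\quad\text{passes.}
\]
\end{theorem}

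A special case of the construction needs only one order. It applies even to algorithms that store $\Theta(\eps^6n)$ elements.

\begin{theorem}\label{thm:fixed}
Let $0<\eps\le1/8$ and $\Gamma_0:=64\eps^{-6}$. Let $N,s,Q,n$ be positive integers with $s\ge N\ge\Gamma_0\log(\Gamma_0Q)$ and $n\ge2\Gamma_0s$. A $(1-\eps)$-approximation algorithm for $n$-element instances with $r\le2N$ that stores at most $s$ elements and makes at most $Q$ rank queries needs more than $1/(8\eps)$ passes, even if all passes use the same order.
\end{theorem}

This is within a factor $O(\log n)$ of the number of passes of Quanrud's algorithm. Finally, the analysis of the number of rounds in~\cite{Ter26} cannot be improved.

\begin{theorem}\label{thm:auction}
For every $0<\eps\le1/20$ and every integer $r\ge1/\eps$, there is a weighted instance with this value of $r$ on which \cite[Algorithm~1]{Ter26}, run with parameter $\eps$ and any scan orders, needs $\Omega(\eps^{-1}\log r+\eps^{-2})$ rounds to reach its guaranteed ratio $1-3\eps$.
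\end{theorem}

We do not settle whether $\Omega(\eps^{-2})$ passes are needed with a single order. We also prove no query lower bound for algorithms that may store all of $E$.

Two ingredients of the proof are borrowed. Hiding the constraints of a matroid from polynomially many queries by concentration goes back to Karp--Upfal--Wigderson~\cite{KUW88}. Chakrabarty--Chen--Khanna~\cite{CCK21} used it for parallel matroid intersection. Each of our passes follows the triangular arrival pattern of Karp--Vazirani--Vazirani~\cite{KVV90}, which Kapralov~\cite{Kap13} brought to streaming. The ratio $1-k^k\eu^{-k}/k!$ also appears in~\cite{Kap13}, as the guarantee of a $k$-pass algorithm for matching with vertex arrivals. Our contribution is a way to repeat the pattern $k$ times while the gap shrinks only by a factor $O(\sqrt k)$.

\section{Preliminary}

\subsection{Notation}\label{sec:notation}

\paragraph*{Basic Notation.}
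We write $[m]:=\{1,\dots,m\}$. Logarithms are to the base $\eu$.

\paragraph*{Laminar Matroid.}
A family of subsets of $E$ is \emph{laminar} if any two members are disjoint or nested. Give each member $C$ a capacity $u(C)\ge0$. The sets $X$ with $|X\cap C|\le u(C)$ for all members $C$ are the independent sets of a matroid, called a \emph{laminar matroid}.

\paragraph*{Multi-Pass Algorithm.}
A $k$-pass instance consists of two matroids on $E=[n]$ and $k$ linear orders of $E$, all fixed in advance. In pass $j$, the elements arrive in the $j$th order.

A \emph{$(k,s,Q)$-algorithm} maintains a \emph{store} $S\subseteq E$, which is initially empty. When an element $e$ arrives, the algorithm may ask for ranks of subsets of $S\cup\{e\}$ in either matroid. It then replaces $S$ by a subset of $S\cup\{e\}$ of size at most $s$. It makes at most $Q$ queries in total, and it finally outputs a common independent subset of $S$. It may remember everything that it has seen.

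Some restriction on the queried sets is needed, because an algorithm with free access to all subsets of $[n]$ could ignore the stream. A rank query is at least as strong as an independence query. An algorithm with fewer than $k$ passes is also a $k$-pass algorithm.

\subsection{Basic Properties}

We use the following standard estimates.

\begin{lemma}[Hoeffding and Chernoff bounds]\label{lem:tail}
Let $Z$ be a sum of at most $L$ independent $\{0,1\}$-valued random variables. Then $\Pr[Z\ge\Ex Z+x]\le\exp(-2x^2/L)$ for $x>0$, and $\Pr[Z\le\Ex Z/2]\le\exp(-\Ex Z/8)$.
\end{lemma}

\begin{lemma}[{\cite[Chapter~10, Lemma~7]{MS77}}]\label{lem:binom}
For integers $0<k<L$ and $\rho=k/L$, we have $\binom Lk\rho^k(1-\rho)^{L-k}\ge(8L\rho(1-\rho))^{-1/2}$.
\end{lemma}

\section{The Hard Instance}

\subsection{Types and Cells}

Fix integers $k,m\ge1$, and let $\rho:=k/(k+m)$. Consider the following process. A counter starts at $1$. While the counter is at most $m$, toss a coin that shows heads with probability $\rho$. On heads, write down the value of the counter. On tails, increase the counter by one. Once the counter reaches $m+1$, write down $m+1$ forever.

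Let $b_1\le b_2\le\cdots$ be the written sequence, and put $b_0:=1$. Since the tosses are independent, the process has the following property for all $\ell\ge1$ and $t\in[m+1]$.

\begin{enumerate}[label=(M),leftmargin=*]
\item\label{memoryless} Conditioned on $b_1,\dots,b_{\ell-1}$ and on $b_\ell\ge t$, the sequence $b_\ell,b_{\ell+1},\dots$ is distributed as the sequence written when the counter starts at $\max\{b_{\ell-1},t\}$.
\end{enumerate}

Let $V_1$ and $V_2$ be the sets of nondecreasing sequences over $[m+1]$ of lengths $k+1$ and $k$, respectively. We call their members \emph{types}. Let $\mu_1$ be the distribution of $(b_1,\dots,b_{k+1})$ on $V_1$, and let $\mu_2$ be that of $(b_1,\dots,b_k)$ on $V_2$. Define
\[
\kappa:=\rho^{k+1}(1-\rho)^m,\qquad g:=\Pr[b_k\le m<b_{k+1}].
\]
The number $g$ will be the fraction of the optimum that an algorithm misses.

\begin{lemma}\label{lem:constants}
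The following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\mu_i(v)\ge\kappa$ for every $v\in V_i$, and hence $|V_i|\le1/\kappa$. Moreover, $1/\kappa\le(\eu^2(k+1))^m$.
\item If $m\le k$, then $g\ge\sqrt m/(4k)$. For fixed $k$, we have $g\to k^k\eu^{-k}/k!$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every type is produced by a sequence of tosses with at most $k+1$ heads and at most $m$ tails. Also, $1/\kappa=(1+m/k)^{k+1}(1+k/m)^m\le\eu^{2m}(k+1)^m$.

(b) The event defining $g$ says that exactly $k$ heads precede the $m$th tail. Hence
\[
g=\binom{k+m-1}{k}\rho^k(1-\rho)^m=\frac{m}{k+m}\binom{k+m}{k}\rho^k(1-\rho)^m.
\]
Lemma~\ref{lem:binom} gives $g\ge\sqrt{m/(8k(k+m))}$, which implies the first claim. The second follows from $\binom{k+m-1}{k}\rho^k\to k^k/k!$ and $(1-\rho)^m\to\eu^{-k}$.
\end{proof}

A \emph{stage} is a pair $(j,t)\in[k]\times[m+1]$. We number the stages $1,\dots,D$ in lexicographic order, where $D:=k(m+1)$, and identify a stage with its number. At stage $d=(j,t)$, we partition the types into \emph{cells}:
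\begin{align*}
a\in V_1&\quad\text{is classified by}\quad(a_1,\dots,a_j,\ \min\{a_{j+1},t\}),\\
b\in V_2&\quad\text{is classified by}\quad(b_1,\dots,b_{j-1},\ \min\{b_j,t\}).
\end{align*}
On both sides, each partition refines the preceding one, and the cells of stage $D$ are singletons.

\subsection{Instance Description}

Let $0<\delta<1$, and put
\[
\eta:=\frac{\delta}{2D},\qquad\xi:=\frac{\eta\kappa}{4}=\frac{\delta\kappa}{8D},\qquad\Gamma:=\xi^{-2}.
\]
Let $N,s,Q,n$ be positive integers such that
\begin{equation}\label{eq:parameters}
s\ge N\ge\Gamma\log(\Gamma Q)\qquad\text{and}\qquad n\ge2N(\Gamma s/N)^m.
\end{equation}
Put $\theta:=\xi^2N/s$. These choices imply
\begin{equation}\label{eq:consequences}
3\theta\le\xi,\qquad n\theta^m\ge2N,\qquad\eta\kappa N\ge1,\qquad
\frac Q\kappa\exp(-\xi^2N)\le\frac{\xi^2}{\kappa}\le\frac\delta8.
\end{equation}

\paragraph*{Elements.}
Each $e\in E$ independently draws a sequence $(b_1,\dots,b_{k+1})$ from $\mu_1$ and, independently of it, a number $c\in[m+1]$ with $\Pr[c\ge t]=\theta^{t-1}$ for $t\in[m+1]$. Insert $c$ into the sequence in sorted position, and call the first $k+1$ entries of the result $a_1,\dots,a_{k+1}$. Equivalently,
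\begin{equation}\label{eq:insert}
a_\ell=\max\{b_{\ell-1},\min\{b_\ell,c\}\}\qquad(\ell\in[k+1]).
\end{equation}
The two types of $e$ are $\tau_1(e):=(a_1,\dots,a_{k+1})$ and $\tau_2(e):=(b_1,\dots,b_k)$.

\paragraph*{Matroids.}
For $i\in\{1,2\}$, a set $X$ is independent in $\M_i$ if
\begin{equation}\label{eq:capacity}
|\{e\in X\mid\tau_i(e)\in C\}|\le(1+d\eta)\,\mu_i(C)\,N
\end{equation}
for every stage $d$ and every cell $C\subseteq V_i$ of that stage. This is a laminar matroid, and the constraints of stage $1$ show that its rank is at most $2N$. We write $\M_{i,d}$ for the matroid given by the constraints of stages $1,\dots,d$ only.

\paragraph*{Orders.}
We use two versions. In both, ties are broken by the names of the elements.
\begin{itemize}[leftmargin=*]
\item In the \emph{changing-order version}, pass $j$ lists the elements by increasing $a_j$. An element \emph{belongs to} stage $(j,t)$ if $a_j=t$.
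\item The \emph{single-order version} is defined for $m=1$. Let $z$ be the number of ones among $b_1,\dots,b_k$. Each element gets a \emph{stamp} $u$. If $c=2$, then $u:=z$. If $c=1$, then $u$ is an independent copy of $z$. Every pass lists the elements by decreasing stamp. An element belongs to stage $(j,1)$ if $u\ge j$, and to stage $(j,2)$ otherwise.
\end{itemize}
In either version, the $k$ passes present the elements belonging to stages $1,2,\dots,D$ in turn.

The instance can be pictured as a bipartite graph on $V_1\cup V_2$ in which a vertex $v\in V_i$ has capacity about $\mu_i(v)N$. Each element joins a sequence in $V_1$ to a sequence obtained from it by deleting one entry. Deleting the last entry gives a perfect fractional matching. Deleting any other entry preserves the last one, and all such edges have a vertex cover of capacity about $(1-g)N$. We will see that, whenever an edge outside this cover arrives, it is surrounded by far more numerous edges that look the same and are covered.

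\section{Analysis}

The \emph{view} of an element at stage $d$ is the pair $(C_1,C_2)$ of cells of that stage that contain its two types. In the single-order version, the view also includes the stamp. The view at stage $d$ determines all earlier views. It also determines to which of the stages $1,\dots,d$ the element belongs.

An element is \emph{settled} at stage $d=(j,t)$ if
\[
c\le h_d:=\max\{b_{j-1},\min\{b_j,t\}\}.
\]
The cell $C_2$ determines $h_d$, and $h_1\le\dots\le h_D=b_k$. In particular, a settled element remains settled. All statements in this section apply to both versions, and we condition only on events of positive probability.

\subsection{Useful Properties}

The first lemma says that a settled element looks like a typical member of each of its two cells.

\begin{lemma}\label{lem:neutral}
Condition on the view of an element at stage $d$ and on the element being settled at that stage. Then, for each $i\in\{1,2\}$, its type $\tau_i$ has distribution $\mu_i(\,\cdot\mid C_i)$.
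\end{lemma}

\begin{proof}
Let $d=(j,t)$. We first ignore stamps. Condition on $C_2$ and on a value $c\le h_d$. We show that this determines $C_1$ and that both types have the claimed distributions. The lemma then follows by averaging over the values of $c$ that give the prescribed cell $C_1$.

Since $c$ is independent of $b$, the type $\tau_2$ has distribution $\mu_2(\,\cdot\mid C_2)$. Since $c\le h_d\le b_j$, equation~\eqref{eq:insert} gives
\[
a_j=\max\{b_{j-1},c\},\qquad(a_{j+1},\dots,a_{k+1})=(b_j,\dots,b_k).
\]
The entries $a_1,\dots,a_{j-1}$ depend only on $c$ and $b_1,\dots,b_{j-1}$. Hence $C_1$ is determined. To find the distribution of $\tau_1$, we distinguish two cases.
\begin{itemize}[leftmargin=*]
\item Suppose that $C_2$ fixes a value $b_j<t$. Then $C_1$ fixes $a_{j+1}=b_j$. By~\ref{memoryless}, the later entries of $\tau_1$ are written by the process started at this value. The same is true under $\mu_1(\,\cdot\mid C_1)$.
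\item Suppose that $C_2$ says $b_j\ge t$. By~\ref{memoryless}, the entries $a_{j+1},\dots,a_{k+1}$ are written by the process started at $\max\{b_{j-1},t\}$. Under $\mu_1(\,\cdot\mid C_1)$, they are written by the process started at $\max\{a_j,t\}=\max\{b_{j-1},c,t\}$. These starting values agree, because $c\le h_d=\max\{b_{j-1},t\}$.
\end{itemize}

In the single-order version, we condition on the stamp as well. If $c=1$, the stamp is independent of $b$. If $c=2$, then $h_d=2$, so $C_2$ fixes an initial segment of $b$ that ends in $2$. It therefore determines $u=z$. In neither case does the stamp change the distributions above.
\end{proof}

The second lemma says that an arriving element is very likely to be settled, whatever its view.

\begin{lemma}\label{lem:rare}
Condition on a view at stage $d$ according to which the element belongs to stage $d$. Then the element is unsettled at stage $d$ with probability at most $3\theta$.
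\end{lemma}

\begin{proof}
Let $d=(j,t)$. We may assume that some unsettled element can have the given view.

Consider the changing-order version. Here $a_j=t$, so~\eqref{eq:insert} gives $b_{j-1}\le t\le b_j$. Thus $h_d=t$, and being unsettled means $c>t$. In particular, $t\le m$. The cell $C_2$ fixes $b_1,\dots,b_{j-1}$, all at most $t$, and says that $b_j\ge t$. An unsettled element with this view has $a_\ell=b_\ell$ for $\ell<j$. Hence $C_1$ is the cell classified by $(b_1,\dots,b_{j-1},t,t)$.

By~\eqref{eq:insert}, every element with $\tau_2\in C_2$ and $c=t$ also has first cell $C_1$. Therefore
\[
\Pr[\text{view},\,c=t]=\mu_2(C_2)\Pr[c=t],\qquad
\Pr[\text{view},\,c>t]\le\mu_2(C_2)\Pr[c>t].
\]
It follows that $\Pr[c>t\mid\text{view}]\le\Pr[c>t]/\Pr[c\ge t]=\theta$.

Now consider the single-order version. An unsettled element has $c=2$ and $u=z$. If it belonged to stage $(j,2)$, then $z<j$ would give $b_j=2$ and $h_d=2$, a contradiction. Thus $t=1$ and $z=u\ge j$. Both cells are then classified by all-one sequences, and
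\[
\Pr[\text{view},\,c=2]=\theta\Pr[z=u].
\]
Every element with $c=1$, $z\ge j-1$, and stamp $u$ has the same view. This event has probability $(1-\theta)\rho^{j-1}\Pr[z=u]$. Since $\rho^{j-1}\ge(1+1/k)^{-k}>1/3$, the probability in question is at most
\[
\frac{\theta}{\theta+(1-\theta)\rho^{j-1}}\le\frac{\theta}{\rho^{j-1}}\le3\theta.\qedhere
\]
\end{proof}

\subsection{Covering Argument}

We now compare the optimum with what the settled elements can achieve.

\begin{lemma}\label{lem:optimum}
With probability at least $1-\delta/8$, we have $r\ge N$.
\end{lemma}

\begin{proof}
For $v\in V_1$, let $E_v$ be the set of elements with $(b_1,\dots,b_{k+1})=v$ and $c=m+1$. By~\eqref{eq:insert}, their types are $v$ and $(v_1,\dots,v_k)$. We have $\Ex|E_v|=n\theta^m\mu_1(v)\ge2N\mu_1(v)$. By Lemma~\ref{lem:tail},
\[
\Pr[\,|E_v|<N\mu_1(v)\,]\le\exp(-\kappa N/4)\le\exp(-\xi^2N).
\]
There are at most $1/\kappa$ types. Hence, by~\eqref{eq:consequences}, with probability at least $1-\delta/8$ we can choose $\lceil N\mu_1(v)\rceil$ elements from every $E_v$.

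The chosen set has at least $N$ elements. Since $\eta\kappa N\ge1$, we have $\lceil N\mu_1(v)\rceil\le(1+\eta)N\mu_1(v)$. Since $\mu_2$ is the marginal of $\mu_1$ on the first $k$ entries, the chosen set satisfies~\eqref{eq:capacity} for both matroids.
\end{proof}

\begin{lemma}\label{lem:cover}
A common independent set whose elements are all settled at stage $D$ has size at most $(1+\delta/2)(1-g)N$.
\end{lemma}

\begin{proof}
An element settled at stage $D$ has $c\le b_k$, and hence $a_{k+1}=b_k$. So its first type lies in $U_1:=\{a\in V_1\mid a_{k+1}\le m\}$ or its second type lies in $U_2:=\{b\in V_2\mid b_k=m+1\}$. We have
\[
\mu_1(U_1)+\mu_2(U_2)=\Pr[b_{k+1}\le m]+1-\Pr[b_k\le m]=1-g.
\]
Now sum the constraints~\eqref{eq:capacity} of stage $D$ over the singleton cells in $U_1$ and $U_2$, and use $D\eta=\delta/2$.
\end{proof}

\subsection{Hiding the Later Stages}

Fix a deterministic $(k,s,Q)$-algorithm. In the \emph{ideal run}, the elements arrive as usual, but a query to $\M_i$ made during stage $d$ is answered according to $\M_{i,d}$. We may assume that the algorithm respects its limits $s$ and $Q$ on every sequence of answers, by freezing its store and ending its queries if it tries to exceed them.

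The idea is to show that the ideal run is the real run. By Lemma~\ref{lem:rare}, the algorithm collects few unsettled elements. By Lemma~\ref{lem:neutral}, the settled elements of a query spread over each cell in the expected proportions. The capacities of later stages are slightly more generous, so they never affect an answer.

Let $\cF_d$ denote the views of all elements at stage $d$. We use two facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{fact:run} The ideal run up to the end of stage $d$ is determined by $\cF_d$. Indeed, $\cF_d$ determines the arrivals up to that time and the matroids $\M_{i,d'}$ for $d'\le d$.
\item\label{fact:independent} Conditioned on $\cF_d$, the random choices of different elements are independent, and each is conditioned only on its own view. Indeed, each view depends on one element only.
\end{enumerate}

Let $W_d$ be the set of elements that belong to stage $d$, are unsettled at stage $d$, and are in the store at the end of stage $d$ in the ideal run. Put $W:=\bigcup_dW_d$.

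\begin{lemma}\label{lem:store}
With probability at least $1-3\delta/8$, we have $|W|\le\xi N$. Moreover, in the ideal run,
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item an element of a query made during stage $d$ that is unsettled at stage $d$ belongs to stage $d$ or lies in $W$;
\item an element of the final store that is unsettled at stage $D$ lies in $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\ref{fact:run}, \ref{fact:independent}, and Lemma~\ref{lem:rare}, we have $\Ex|W_d|\le3\theta s=3\xi^2N$. Markov's inequality gives $\Pr[|W|>\xi N]\le3\xi D\le3\delta/8$.

For (a), suppose that the element does not belong to stage $d$. Let $d'<d$ be the stage of its most recent arrival. The element has been in the store ever since. It was unsettled at stage $d'$, because settled elements remain settled. Hence it lies in $W_{d'}$. The same argument, applied to the last arrival of the element, proves (b).
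\end{proof}

\begin{lemma}\label{lem:simulation}
With probability at least $1-\delta/2$, we have $|W|\le\xi N$ and the real run coincides with the ideal run.
\end{lemma}

\begin{proof}
Fix $\ell\in[Q]$ and a stage $d$. Condition on a value of $\cF_d$ for which the $\ell$th query of the ideal run is made during stage $d$. By~\ref{fact:run}, the queried set $X$ and the index $i$ of the queried matroid are now fixed. Let $I$ be the lexicographically first maximum independent subset of $X$ in $\M_{i,d}$. It is also fixed.

Let $v\in V_i$, let $C$ be its cell at stage $d$, and put $I_C:=\{e\in I\mid\tau_i(e)\in C\}$. This set is fixed, and
\[
|I_C|\le(1+d\eta)\mu_i(C)N\le2N.
\]
Let $Z_v$ count the elements $e\in I_C$ of the following two kinds:
\begin{itemize}[leftmargin=*]
\item $e$ is settled at stage $d$ and $\tau_i(e)=v$;
\item $e$ is unsettled at stage $d$ and belongs to stage $d$.
\end{itemize}
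By Lemmas~\ref{lem:neutral} and~\ref{lem:rare}, each element of $I_C$ is counted with probability at most $\mu_i(v)/\mu_i(C)+3\theta$. Thus $\Ex Z_v\le(1+d\eta)\mu_i(v)N+2\xi N$. By~\ref{fact:independent} and Lemma~\ref{lem:tail}, the inequality
\begin{equation}\label{eq:concentration}
Z_v\le(1+d\eta)\mu_i(v)N+3\xi N
\end{equation}
fails with probability at most $\exp(-\xi^2N)$.

We take a union bound over the at most $1/\kappa$ types and remove the conditioning. For fixed $\ell$, the events that the $\ell$th query is made during stage $d$ are disjoint for different $d$. Hence, by~\eqref{eq:consequences}, the probability that~\eqref{eq:concentration} fails for some query and some type is at most $Q\kappa^{-1}\exp(-\xi^2N)\le\delta/8$. By Lemma~\ref{lem:store}, with probability at least $1-\delta/2$ it never fails and $|W|\le\xi N$. Assume that this happens.

Consider again a query $X$ made during stage $d$, with its subset $I$. By Lemma~\ref{lem:store}(a), every element of $I$ of type $v$ is counted by $Z_v$ or lies in $W$. Since $4\xi=\eta\kappa\le\eta\mu_i(v)$, we obtain
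\[
|\{e\in I\mid\tau_i(e)=v\}|\le Z_v+|W|\le(1+(d+1)\eta)\,\mu_i(v)\,N.
\]
Summing over the types of a cell shows that $I$ satisfies every constraint of every stage after $d$. It satisfies the other constraints by its choice. So $I$ is independent in $\M_i$. Every independent set of $\M_i$ is independent in $\M_{i,d}$, and therefore $X$ has rank $|I|$ in both matroids.

Every answer in the ideal run is thus the true answer. By induction on the queries, the two runs coincide.
\end{proof}

\subsection{Approximation Ratio}

\begin{proposition}\label{prop:main}
Suppose that~\eqref{eq:parameters} holds. The random instance always has $r\le2N$. For every randomized $(k,s,Q)$-algorithm, with probability at least $1-\delta$ we have $r\ge N$ and the output has size at most $(1-g+\delta)N$. For $m=1$, this also holds for the single-order version.
\end{proposition}

\begin{proof}
Fix the random bits of the algorithm. With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:optimum} and~\ref{lem:simulation} both hold. In that case, Lemma~\ref{lem:store}(b) shows that all but at most $\xi N$ elements of the output are settled at stage $D$. By Lemma~\ref{lem:cover}, the output has size at most
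\[
(1+\delta/2)(1-g)N+\xi N\le(1-g+\delta)N.
\]
Averaging over the random bits completes the proof.
\end{proof}

\section{Pass Complexity}

If $\delta<\min\{g-\eps,1/2\}$ and~\eqref{eq:parameters} holds, then Proposition~\ref{prop:main} shows that no $(k,s,Q)$-algorithm is a $(1-\eps)$-approximation algorithm for $n$-element instances with $r\le2N$. It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:constants}(b), we can fix $m$ with $g>\eps$. Fix $0<\delta<\min\{g-\eps,1/2\}$, and put $\gamma:=1/(2m)$. Then $\Gamma$ is a constant.

Suppose that an algorithm stores at most $(2r)^\alpha n^\gamma$ elements and makes at most $n^\alpha$ queries, for some integer $\alpha\ge1$. Take
\[
n:=N^{2\alpha m+4},\qquad s:=\lceil(4N)^\alpha n^\gamma\rceil,\qquad Q:=n^\alpha.
\]
On our instances, it is a $(k,s,Q)$-algorithm. As $N\to\infty$, we have $\log(\Gamma Q)=O(\log N)$ and
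\[
2N(\Gamma s/N)^m=O(N^{\alpha m+1}\sqrt n)=O(n/N).
\]
So~\eqref{eq:parameters} holds for large $N$, which proves the first statement.

A $k$-pass algorithm as in the second statement must therefore satisfy $\eps\ge k^k\eu^{-k}/k!$. Stirling's bound $k!\le\sqrt{2\pi k}\,(k/\eu)^k\eu^{1/(12k)}$ then gives
\[
\frac1{2\pi\eps^2}\le k\,\eu^{1/(6k)}\le k+1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Put
\[
m:=\left\lfloor\min\left\{\frac1{64\eps^2},\frac{\log R}{28\log(1/\eps)}\right\}\right\rfloor,\qquad
k:=\left\lfloor\frac{\sqrt m}{8\eps}\right\rfloor,\qquad\delta:=\frac\eps2.
\]
Then $1\le m\le k\le1/(64\eps^2)$. Lemma~\ref{lem:constants} gives $g\ge2\eps$ and $1/\kappa\le(2\eu^2k)^m\le\eps^{-2m}$. Hence
\[
\frac1\xi=\frac{8k(m+1)}{\delta\kappa}\le\frac{32k^2}{\eps\kappa}\le\eps^{-5-2m}\le\eps^{-7m},
\]
and so $\Gamma\le\eps^{-14m}\le\sqrt R$.

Take $N:=\lfloor R/2\rfloor$, $s:=R^\alpha$, $n:=\lceil2N(\Gamma s/N)^m\rceil$, and $Q:=n^\alpha$. Since $m\le\log R$, we have $\Gamma\log(\Gamma Q)=O(\sqrt R\log^2R)$. Thus~\eqref{eq:parameters} holds for large $R$, and more than $k$ passes are needed.
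\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Use the single-order version with $m:=1$, $k:=\lfloor1/(8\eps)\rfloor$, and $\delta:=\eps/2$. Lemma~\ref{lem:constants} gives $g\ge2\eps$ and $1/\kappa\le2\eu^2k\le2/\eps$. Hence $1/\xi=16k/(\delta\kappa)\le8\eps^{-3}$, that is, $\Gamma\le\Gamma_0$. The hypotheses of the theorem now imply~\eqref{eq:parameters}. So at least $k+1>1/(8\eps)$ passes are needed.
\end{proof}

\section{Rounds of the Weighted Auction}

We recall the rules of~\cite[Algorithm~1]{Ter26}. The algorithm keeps a common independent set $X$, initially empty, and a price for each of its elements. The price of $e\notin X$ is $\eps w(e)$ if $X\cup\{e\}$ is independent in $\M_2$. Otherwise it is $\eps w(e)$ plus the least price of an element of $X$ whose removal restores independence. The \emph{utility} of an element is its weight minus its price, rounded up to a power of $1+\eps$, or $0$ if this difference is not positive.

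A round that starts with $X=X^*$ scans $E\setminus X^*$. It buys $e$ exactly when two conditions hold:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the utility of $e$ is positive and has not changed during the round;
\item some base of $\M_1$ that maximizes the total start-of-round utility contains $e$, $X^*$, and all elements bought earlier in the round.
\end{enumerate}
A purchase adds $e$ to $X$ at its current price and, if necessary, removes the cheapest element mentioned above. It raises the total price of $X$ by $\eps w(e)$.

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
We give one instance for each term; the one for the larger term proves the theorem. In both, $\M_1$ is the uniform matroid of rank $r$ and $\M_2$ is a partition matroid. Both have $r$ \emph{light} elements of weight $1$, on which $\M_2$ imposes no constraint. By (ii), an element is not bought in a round if $r$ elements have larger utility at the start of that round.

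\emph{The term $\eps^{-2}$.}
Let $\Delta:=\lceil6\eps r\rceil\le7\eps r\le r/2$. Add $2r$ \emph{heavy} elements of weight $2$, which form one class of capacity $r-\Delta$. The optimum is $2r-\Delta$. A solution without light elements has weight at most $2r-2\Delta<(1-3\eps)(2r-\Delta)$.

Light elements have utility at most $1$, and heavy elements start with utility greater than $1$. So the first round buys only heavy elements. It fills their class and makes at most $r$ purchases. By (ii), each later round makes at most $\Delta$ purchases.

Suppose that no light element is bought in the first $t\ge1$ rounds. Then the total price of $X$ is at most $2\eps(r+t\Delta)$. Each heavy element outside $X$ therefore has price at most
\[
2\eps+\frac{2\eps(r+t\Delta)}{r-\Delta}\le6\eps+28\eps^2t.
\]
For $t\le1/(100\eps^2)$, this is less than $1$. At least $r$ elements then have utility greater than $1$, so round $t+1$ buys no light element either. Hence $\Omega(\eps^{-2})$ rounds are needed.

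\emph{The term $\eps^{-1}\log r$.}
Let $J:=\lfloor\log_2r\rfloor-2$. For each $i\in[J]$, add a class $H_i$ of capacity $1$ consisting of $r+1$ elements of weight $2^i$. A solution without light elements has weight less than $2^{J+1}\le r/2$, whereas the optimum is at least $r$.

After $\ell$ purchases from $H_i$, the elements of $H_i\setminus X$ have unrounded utility $2^i(1-(\ell+1)\eps)$. A purchase multiplies this positive quantity by at most $1-\eps<1/(1+\eps)$, so the rounded utility drops. By (i), each round makes at most one purchase from $H_i$.

Let $L:=\lfloor1/(4\eps)\rfloor$. While $\ell<L$, at least $r$ elements of $H_i$ have utility at least $\frac34\cdot2^i$. Every element of smaller weight has utility at most $(1+\eps)2^{i-1}<\frac34\cdot2^i$. Thus no element of smaller weight is bought until the round after the $L$th purchase from $H_i$. Applying this to $i=J,J-1,\dots,1$ shows that no light element is bought in the first $JL=\Omega(\eps^{-1}\log r)$ rounds.
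\end{proof}

\begin{thebibliography}{99}

\bibitem{AJX26}
S.~Assadi, M.~Jiang, and M.~Xiang.
Semi-streaming matching in a single pass II: Greedy is optimal.
arXiv:2607.14656, 2026.

\bibitem{ALT21}
S.~Assadi, S.~C. Liu, and R.~E. Tarjan.
An auction algorithm for bipartite matching in streaming and massively parallel computation models.
In \emph{SOSA}, 2021.

\bibitem{AS23}
S.~Assadi and J.~Sundaresan.
Hidden permutations to the rescue: Multi-pass streaming lower bounds for approximate matchings.
In \emph{FOCS}, 2023.

\bibitem{CCK21}
D.~Chakrabarty, Y.~Chen, and S.~Khanna.
A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection.
arXiv:2111.07474, 2021. Preliminary version in FOCS 2021.

\bibitem{HK26}
C.-C. Huang and Y.~Kobayashi.
Auction-based algorithms for matroid intersection: Near-linear query complexity and constant-pass semi-streaming.
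arXiv:2609.38685, 2026.

\bibitem{Kap13}
M.~Kapralov.
Better bounds for matchings in the streaming model.
In \emph{SODA}, 2013.

\bibitem{KUW88}
R.~M. Karp, E.~Upfal, and A.~Wigderson.
The complexity of parallel search.
\emph{Journal of Computer and System Sciences}, 36(2), 1988.

\bibitem{KVV90}
R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani.
An optimal algorithm for on-line bipartite matching.
In \emph{STOC}, 1990.

\bibitem{KK20}
L.~K. binti Khalil and C.~Konrad.
Constructing large matchings via query access to a maximal matching oracle.
In \emph{FSTTCS}, 2020.

\bibitem{KNWW26}
C.~Konrad, K.~K. Naidu, A.~Walton, and Y.~Wang.
On the Assadi Liu Tarjan auction algorithm for bipartite matching: Simplification, alternative analysis, and hard instance.
arXiv:2607.07439, 2026.

\bibitem{LNNS26}
Y.~P. Liu, K.~Naidu, H.-A. Nguyen, and J.~Sundaresan.
An unconditional space-approximation lower bound for semi-streaming matching.
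arXiv:2610.36577, 2026.

\bibitem{MS77}
F.~J. MacWilliams and N.~J.~A. Sloane.
\emph{The Theory of Error-Correcting Codes}.
North-Holland, 1977.

\bibitem{Sub26}
Optimal streaming submodular maximization over matroids and knapsacks.
arXiv:2612.11684, 2026.

\bibitem{Qua24}
K.~Quanrud.
Adaptive sparsification for matroid intersection.
In \emph{ICALP}, 2024.

\bibitem{Ter26}
T.~Terao.
A faster auction algorithm for weighted matroid intersection.
arXiv:2610.00920, 2026.

\end{thebibliography}

\end{document}
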